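# Less Noisy Multiplicative Linear Operator Broadcast Channels: Long Packets, Hyperplanes and $q$-Steiner Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-dimension multiplicative linear operator channel accepts an $l$-dimensional subspace of $\mathbb F_q^m$ and delivers a random subspace of it. Pang and Honold determined when one such channel is a degraded version of another. We ask when one is less noisy than another, for $2\le l<m$. The two orders coincide if and only if $m\ge 2l$. For $m=l+1$, a receiver is less noisy exactly when, for every $b$, it is at least as likely to obtain $b$ linearly independent vectors by sampling its subspace $b$ times. Between these cases we give no full criterion, but show that the order encodes the existence problem for $q$-Steiner systems, including the $q$-analog of the Fano plane. We also decide when time sharing is optimal over every plane $\mathrm{PG}(2,q)$, which settles the time sharing conjecture of Pang and Honold, and for $m\ge2l$ when the two capacities differ.

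## I. Introduction

A network performing random linear coding can be modeled as a channel whose symbols are subspaces [2]. When packets are lost but never corrupted, the received space is a subspace of the transmitted one. The following model is taken from [1], [3].

We write $\mathcal P(\mathbb F_q^m,s)$ for the set of $s$-dimensional subspaces ($s$-subspaces) of $\mathbb F_q^m$, and $\binom{n}{s}_q$ for the Gaussian binomial coefficient. Random variables are set in sans serif type, and information is measured in nats. Unless stated otherwise, $2\le l<m$.

**Definition 1.** The *constant-dimension multiplicative linear operator channel* (CMLOC) with probability vector $\boldsymbol\epsilon=(\epsilon_0,\dots,\epsilon_l)$ has input alphabet $\mathfrak X=\mathcal P(\mathbb F_q^m,l)$. On input $X$ it chooses $s$ with probability $\epsilon_s$ and outputs a uniformly random $s$-subspace of $X$. A *CMLOBC* is a broadcast channel whose subchannels $\mathsf X\to\mathsf Y_1$ and $\mathsf X\to\mathsf Y_2$ are CMLOCs, with vectors $\boldsymbol\epsilon^{(1)}$ and $\boldsymbol\epsilon^{(2)}$.

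Put $\delta_s=\epsilon_s^{(1)}-\epsilon_s^{(2)}$. Pang and Honold [1, Th. 1] proved that $\mathsf Y_2$ is a degraded version of $\mathsf Y_1$ if and only if

$$\sum_{s=k}^l\delta_s\ge0\qquad\text{for }1\le k\le l.\tag{1}$$

This criterion involves neither the field nor the packet length $m$. They also name less noisy CMLOBCs as a subject for further work. The prior question, which CMLOBCs are less noisy and whether any of them fails (1), does not seem to have been considered.

The question has operational content. Superposition coding achieves the capacity region of every less noisy broadcast channel [4]. Moreover, a positive secrecy rate is possible exactly when the eavesdropper is not less noisy than the intended receiver [5].

General tests for the less noisy order were given by van Dijk [6] and by Makur and Polyanskiy [7]. These range over all input distributions. Explicit answers are known in special cases, such as binary erasure versus binary symmetric channels [8], and domination by an erasure channel is equivalent to a strong data processing inequality [7, Sec. I-D]. For CMLOCs we obtain finite lists of linear inequalities when $m\ge2l$ or $m=l+1$. For every $q$-Steiner parameter set we construct a pair of CMLOCs for which the comparison holds exactly when the design does not exist.

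The second problem of [1] is whether time sharing exhausts the capacity region. Over $\mathrm{PG}(2,2)$ they proved a sufficient condition for it to fail and conjectured that the condition is necessary. Later Beigi [9] reduced optimality of time sharing, for a broad class of broadcast channels, to an inequality between mutual informations. We decide that inequality for all planes $\mathrm{PG}(2,q)$, and for $m\ge2l$ with unequal capacities.

Section II gives two tests for the less noisy order. Section III contains the main theorems, Section IV treats time sharing, and Section V lists open problems. The proofs are in the appendix (Section VI).

## II. Comparing the Subchannels of a CMLOBC

### A. Channel Orders

**Definition 2** ([4]). The first subchannel is *less noisy* than the second, written $\boldsymbol\epsilon^{(1)}\succeq\boldsymbol\epsilon^{(2)}$, if $I(\mathsf U;\mathsf Y_1)\ge I(\mathsf U;\mathsf Y_2)$ for every Markov chain $\mathsf U\to\mathsf X\to(\mathsf Y_1,\mathsf Y_2)$. It is *more capable* if $I(\mathsf X;\mathsf Y_1)\ge I(\mathsf X;\mathsf Y_2)$ for every input distribution.

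Degraded implies less noisy, which in turn implies more capable.

For $f\colon\mathfrak X\to\mathbb R$ and a subspace $Y$, let $\hat f(Y)=\sum_{X\supseteq Y}f(X)$. Thus $\hat f(0)$ is the sum of all values of $f$. Let $\mathsf Z_s$ be a uniformly random $s$-subspace of $\mathsf X$. If $\mathsf X$ has distribution $\mu$, then $I(\mathsf X;\mathsf Z_s)$ equals

$$I_s(\mu)=-\binom ls_q^{-1}\sum_{\dim Y=s}\hat\mu(Y)\ln\hat\mu(Y),$$

and $I(\mathsf X;\mathsf Y_i)=\sum_s\epsilon^{(i)}_sI_s(\mu)$. The uniform distribution maximizes every $I_s$, so the subchannel capacities are

$$C_i=\sum_s\epsilon_s^{(i)}c_s,\qquad c_s=\ln\binom ms_q-\ln\binom ls_q .$$

Throughout, we put $d=m-l$ and $r=2l-m$. Any two inputs meet in dimension at least $r$.

### B. Two Tests

For a real function $f$ and a strictly positive function $\mu$ on $\mathfrak X$, define

$$Q_s(f,\mu)=\binom ls_q^{-1}\sum_{\dim Y=s}\frac{\hat f(Y)^2}{\hat\mu(Y)} .$$

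The first lemma is the criterion of [6], [7], written out for CMLOCs.

**Lemma 1.** *We have $\boldsymbol\epsilon^{(1)}\succeq\boldsymbol\epsilon^{(2)}$ if and only if $\sum_s\delta_sQ_s(f,\mu)\ge0$ for all real $f$ and all strictly positive $\mu$. It suffices to check this when $\hat f(0)=0$.*

*Proof:* See Appendix A.

**Lemma 2.** *Let $X\in\mathfrak X$, let $\max(r,0)\le j<l$, and let $\mathcal B$ be a family of $j$-subspaces of $X$. Let $\psi(s)$ be the fraction of the $s$-subspaces of $X$ that lie in no member of $\mathcal B$. If $\boldsymbol\epsilon^{(1)}\succeq\boldsymbol\epsilon^{(2)}$, then $\sum_s\delta_s\psi(s)\ge0$.*

*Proof:* See Appendix A.

## III. Less Noisy Theorems for CMLOBCs

### A. Long Packets

**Theorem 1.**

(i) *If $\boldsymbol\epsilon^{(1)}\succeq\boldsymbol\epsilon^{(2)}$, then for $1\le k\le l$*

$$\sum_{s=k}^l\delta_s\ \ge\ \begin{cases}0&\text{if }k>r,\\ -(2+d\ln q)\,q^{-d}&\text{if }k\le r.\end{cases}$$

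(ii) *The less noisy order and the degradation order on CMLOCs with parameters $(q,m,l)$ coincide if and only if $m\ge2l$.*

*Proof:* See Appendix B.

For $m\ge2l$, therefore, secret communication to receiver 2 in the presence of receiver 1 is possible exactly when one of the inequalities (1) fails.

### B. Hyperplane Inputs

Now let $m=l+1$. This family contains the projective planes studied in [1]. Define

$$\phi_b(s)=\prod_{i=0}^{b-1}\bigl(1-q^{\,i-s}\bigr),\qquad \phi_0=1 .$$

This is the probability that $b$ independent uniform vectors of an $s$-dimensional space are linearly independent. It vanishes exactly when $b>s$, so $\phi_0,\dots,\phi_l$ form a basis of the real functions on $\{0,\dots,l\}$. The key fact is that $Q_s$ has nonnegative coordinates in this basis.

**Lemma 3.** *Let $l\ge0$ and $m=l+1$. For every real $f$ and strictly positive $\mu$ there are $\pi_0,\dots,\pi_l\ge0$ such that*

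$$Q_s(f,\mu)=\sum_{b=0}^l\pi_b\,\phi_b(s)\qquad(0\le s\le l).$$

*Proof:* See Appendix C.

**Theorem 2.** *Let $m=l+1$. Then $\boldsymbol\epsilon^{(1)}\succeq\boldsymbol\epsilon^{(2)}$ if and only if*

$$\sum_{s=b}^l\delta_s\,\phi_b(s)\ge0\qquad\text{for }1\le b\le l.\tag{2}$$

*Proof:* See Appendix D.

The criteria (1) and (2) have parallel readings. Condition (1) compares the probabilities that the two received spaces *contain* $b$ independent vectors. Condition (2) compares the probabilities that $b$ vectors *drawn at random* from them are independent. Since the $\phi_b$ form a basis, none of the inequalities (2) is redundant.

**Example 1.** For the planes of $\mathrm{PG}(3,2)$, that is, $(q,m,l)=(2,4,3)$, condition (2) reads

$$4\delta_1+6\delta_2+7\delta_3\ge0,\qquad 4\delta_2+7\delta_3\ge0,\qquad\delta_3\ge0 .$$

Lemma 3 also describes how much information survives a random linear hash of an arbitrary source.

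**Corollary 1.** *Let $m=l+1$, and let $\mathsf U$ be a finite random variable jointly distributed with $\mathsf X$. There are $\pi_1,\dots,\pi_l\ge0$ such that*

$$I(\mathsf U;\mathsf Z_s)=\sum_{b=1}^l\pi_b\,\phi_b(s)\qquad(0\le s\le l).$$

*The same holds for $I(\mathsf U;\mathsf A_s\mathsf v\mid\mathsf A_s)$, where $\mathsf v$ is any random vector in $\mathbb F_q^l$ and $\mathsf A_s$ is a uniform $s\times l$ matrix of rank $s$, independent of $(\mathsf U,\mathsf v)$.*

*Proof:* See Appendix D.

### C. The Intermediate Range

A *$q$-Steiner system* $S_q(t,r,l)$ is a family of $r$-subspaces of $\mathbb F_q^l$ that contains every $t$-subspace in exactly one member. The first nontrivial example with $t\ge2$ was $S_2(2,3,13)$ [10]. The existence of $S_q(2,3,7)$, the $q$-analog of the Fano plane, is open for every $q$ [11].

**Theorem 3.** *Let $1\le t<r<l$ and $m=2l-r$. Put*

$$N=\binom{l-t}{r-t}_q,\qquad \eta=\frac1{18N^2\binom lt_q}.$$

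*Define two probability vectors by*

$$\bigl(\epsilon^{(1)}_0,\epsilon^{(1)}_t,\epsilon^{(1)}_l\bigr)=\frac{(\eta,\ 2,\ N-1-\eta)}{N+1},\qquad \bigl(\epsilon^{(2)}_0,\epsilon^{(2)}_r\bigr)=\frac{(1,\ N)}{N+1},$$

*with all other entries zero. Then $\boldsymbol\epsilon^{(1)}\succeq\boldsymbol\epsilon^{(2)}$ if and only if no $S_q(t,r,l)$ exists.*

*Proof:* See Appendix E.

**Example 2.** Take $q=2$, $l=7$, $m=11$ and $t=2$. Then $N=31$ and $\eta^{-1}=18\cdot31^2\cdot2667$. With receiver 1 as the eavesdropper, the secrecy capacity to receiver 2 is positive if and only if the binary $q$-analog of the Fano plane exists.

## IV. Time Sharing on CMLOBCs

In this section $C_1,C_2>0$, and each receiver has its own message. We call time sharing *optimal* if the capacity region is the triangle $R_1/C_1+R_2/C_2\le1$, $R_1,R_2\ge0$. Put

$$\Phi(\mu)=\sum_s\Bigl(\frac{\epsilon_s^{(1)}}{C_1}-\frac{\epsilon_s^{(2)}}{C_2}\Bigr)I_s(\mu).$$

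The next lemma is the criterion of Beigi [9]. We include a short proof for CMLOBCs.

**Lemma 4.** *If $C_1\ge C_2$ and $\Phi(\mu)\le0$ for all distributions $\mu$, then time sharing is optimal. If $C_1>C_2$ and $\Phi(\mu)>0$ for some $\mu$, then it is not.*

*Proof:* See Appendix F.

### A. The Projective Planes $\mathrm{PG}(2,q)$

Let $(m,l)=(3,2)$, so that the inputs are the lines of a plane. Put

$$\theta=\frac{c_1}{c_2}=1-\frac{\ln(q+1)}{\ln(q^2+q+1)}<\frac12,\qquad \Delta=\epsilon_1^{(1)}\epsilon_2^{(2)}-\epsilon_1^{(2)}\epsilon_2^{(1)} .$$

**Lemma 5.** *For every distribution $\mu$ on the lines of $\mathrm{PG}(2,q)$,*

$$\theta\,I_2(\mu)\le I_1(\mu)\le\frac q{q+1}\,I_2(\mu).$$

*The uniform distribution attains the lower bound. The uniform distribution on the lines through a point attains the upper bound.*

*Proof:* See Appendix G.

The lower bound is a sharp entropy contraction inequality. Its analog for the design of all subsets of a given size is due to Bristiel and Caputo [12]. Our proof uses the first-order condition at an extremizer, a standard device for such inequalities (see [13, Sec. 4]).

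**Theorem 4.** *Consider a CMLOBC over $\mathrm{PG}(2,q)$ with $C_1,C_2>0$.*

(i) *Each of the following relations holds if and only if $\alpha\delta_1+\delta_2\ge0$ for all $\alpha$ in the stated interval.*

| Relation | Interval |
|---|---|
| $\mathsf Y_2$ is a degraded version of $\mathsf Y_1$ | $[0,\,1]$ |
| $\mathsf Y_1$ is less noisy than $\mathsf Y_2$ | $[0,\,q/(q+1)]$ |
| $\mathsf Y_1$ is more capable than $\mathsf Y_2$ | $[\theta,\,q/(q+1)]$ |

(ii) *Time sharing is optimal if and only if $(C_1-C_2)\Delta\le0$.*

*Proof:* See Appendix G.

**Remark 1.** If $\mathsf Y_2$ is a degraded version of $\mathsf Y_1$, then $C_1>C_2$ unless the two vectors are equal. The capacity region therefore exceeds the triangle exactly when $\Delta>0$. For $q=2$, sufficiency is [1, Lemma 3], and necessity is the conjecture of [1, Sec. IV-C].

That conjecture is worded in terms of strict concavity, which must be read as "strictly larger than the triangle". Indeed, when $\Delta>0$, Lemma 5 shows that the lines through a point maximize the ratio $I(\mathsf X;\mathsf Y_1)/I(\mathsf X;\mathsf Y_2)$. The rate pairs built from this distribution in Appendix F then form a straight piece of the boundary.

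### B. Long Packets

The situation is quite different when $m\ge2l$. Time sharing is then optimal only if the weaker receiver is, statistically, the stronger one followed by an erasure channel.

**Theorem 5.** *Let $m\ge2l$ and $C_1>C_2>0$. Time sharing is optimal if and only if $\epsilon_s^{(2)}=(C_2/C_1)\,\epsilon_s^{(1)}$ for $1\le s\le l$.*

*Proof:* See Appendix H.

## V. Conclusion

We have determined the less noisy order of CMLOCs for $m\ge2l$ and for $m=l+1$, and shown that in between it encodes the existence of $q$-Steiner systems. We have also decided optimality of time sharing over $\mathrm{PG}(2,q)$, and for $m\ge 2l$ with unequal capacities. The following problems remain.

- The necessary conditions of Lemma 2 are sufficient in both solved cases. Are they sufficient for all $(q,m,l)$, possibly after allowing members of $\mathcal B$ of different dimensions?
- Theorem 3 says nothing about $m=2l-1$. Is there a short criterion there? The first open case is $(m,l)=(5,3)$.
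- Determine the whole boundary of the capacity region over $\mathrm{PG}(2,q)$ when time sharing fails.

## VI. Appendix

### A. Proofs of Lemmas 1 and 2

By [6], $\boldsymbol\epsilon^{(1)}\succeq\boldsymbol\epsilon^{(2)}$ holds if and only if $\sum_s\delta_sI_s(\mu)$ is concave on the probability simplex. At an interior point $\mu$, the second derivative of $I_s$ in a direction $f$ with $\hat f(0)=0$ is $-Q_s(f,\mu)$. This gives Lemma 1 under the restrictions $\hat\mu(0)=1$ and $\hat f(0)=0$.

The first restriction is removed by scaling. For the second, note that $\sum_{\dim Y=s}\hat f(Y)=\binom ls_q\hat f(0)$, and likewise for $\mu$. Hence

$$Q_s(f+c\mu,\mu)=Q_s(f,\mu)+2c\hat f(0)+c^2\hat\mu(0).\tag{3}$$

The added terms do not depend on $s$, and $\sum_s\delta_s=0$. This proves Lemma 1.

For Lemma 2, observe that $l-j\le m-l$. So each $B\in\mathcal B$ equals $X\cap X_B$ for some input $X_B\ne X$. Let $f$ be the indicator function of $X$. Let $\mu$ equal $\tau$ at $X$, $1$ at each $X_B$, and $\tau^2$ elsewhere.

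For $Y\subseteq X$, the ratio $\tau/\hat\mu(Y)$ tends to $0$ as $\tau\to0$ if $Y$ lies in a member of $\mathcal B$, and to $1$ otherwise. Thus $\tau Q_s(f,\mu)\to\psi(s)$, and Lemma 1 gives the result. ∎

### B. Proof of Theorem 1

(i) If $k>r$, apply Lemma 2 to the family of all $(k-1)$-subspaces of $X$. Then $\psi(s)=\mathbf 1[s\ge k]$, as required.

Now let $1\le k\le r$. The probability that a uniform $r$-subspace of $X$ contains a given $s$-subspace of $X$ is $p_s=\binom rs_q/\binom ls_q$. It is nonincreasing in $s$, and

$$\frac{p_k}{p_{k-1}}=\frac{q^{r-k+1}-1}{q^{l-k+1}-1}\le q^{-d}.$$

Let $\mathcal B$ consist of $n=\lceil (d\ln q)/p_{k-1}\rceil$ independent uniform $r$-subspaces of $X$. Averaging Lemma 2 over $\mathcal B$ gives $\sum_s\delta_s(1-p_s)^n\ge0$.

For $s<k$ we have $(1-p_s)^n\le e^{-np_{k-1}}\le q^{-d}$. For $s\ge k$ we have $1-(1-p_s)^n\le np_k\le(1+d\ln q)q^{-d}$. So the values of $\mathbf 1[s\ge k]-(1-p_s)^n$ lie in an interval of length $(2+d\ln q)q^{-d}$. Its expectations under $\boldsymbol\epsilon^{(1)}$ and $\boldsymbol\epsilon^{(2)}$ differ by at most this length, which proves (i).

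(ii) If $m\ge2l$, then $r\le0$, and (i) gives (1).

If $m<2l$, any two inputs share an $r$-subspace. The rows of the channel $\mathsf X\to\mathsf Z_r$ are therefore at total variation distance at most $\lambda=1-\binom lr_q^{-1}$. The Dobrushin bound [14] then gives $I(\mathsf U;\mathsf Z_r)\le\lambda I(\mathsf U;\mathsf X)$ for all $\mathsf U$. Hence the CMLOC with $\epsilon_l^{(1)}=\lambda$ and $\epsilon_0^{(1)}=1-\lambda$ is less noisy than the one with $\epsilon_r^{(2)}=1$. This pair violates (1) at $k=1$. ∎

### C. Proof of Lemma 3

We use induction on $l$. For $l=0$ the claim is $Q_0\ge0$.

Let $l\ge1$. By scaling, assume $\hat\mu(0)=1$. By (3), replacing $f$ with $f-\hat f(0)\mu$ lowers every $Q_s$ by the same nonnegative constant $\hat f(0)^2$. So we may also assume $\hat f(0)=0$, and then $Q_0=0$.

Let $\dim Y=s\ge1$. A hyperplane that does not contain $Y$ misses exactly $q^{s-1}$ of its points, that is, of its $1$-subspaces $P$. The double count familiar from support weights of linear codes gives

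$$\sum_{P\subseteq Y}\bigl(1-\hat\mu(P)\bigr)=q^{s-1}\bigl(1-\hat\mu(Y)\bigr).$$

Consequently

$$\frac1{\hat\mu(Y)}=1+q^{1-s}\sum_{P\subseteq Y}\frac{1-\hat\mu(P)}{\hat\mu(Y)} .\tag{4}$$

We substitute (4) into the definition of $Q_s$ and treat its two terms separately.

For the first term, two distinct hyperplanes share $\binom{l-1}s_q$ subspaces of dimension $s$. Also $\sum_{X\ne X'}f(X)f(X')=-\|f\|^2$, where $\|f\|^2=\sum_Xf(X)^2$. Hence

$$\binom ls_q^{-1}\sum_{\dim Y=s}\hat f(Y)^2=\Bigl(1-\frac{q^{l-s}-1}{q^l-1}\Bigr)\|f\|^2=\frac{1-q^{-s}}{1-q^{-l}}\,\|f\|^2 .$$

For the second term, identify the hyperplanes through $P$ with the hyperplanes of $\mathbb F_q^{l+1}/P$. Restrict $f$ and $\mu$ to them, and let $Q^P_0,\dots,Q^P_{l-1}$ be the resulting quantities in the quotient. The restriction does not change $\hat f(Y)$ or $\hat\mu(Y)$ for $Y\supseteq P$. Therefore

$$\binom ls_q^{-1}\sum_{Y\supseteq P,\ \dim Y=s}\frac{\hat f(Y)^2}{\hat\mu(Y)}=\frac{\binom{l-1}{s-1}_q}{\binom ls_q}\,Q^P_{s-1}=\frac{q^s-1}{q^l-1}\,Q_{s-1}^P .$$

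Combining the two terms, we obtain for $1\le s\le l$

$$Q_s=\frac{1-q^{-s}}{1-q^{-l}}\Bigl(\|f\|^2+q^{1-l}\sum_P\bigl(1-\hat\mu(P)\bigr)\,Q^P_{s-1}\Bigr).$$

By induction, the expression in large parentheses is a nonnegative combination of $\phi_0(s-1),\dots,\phi_{l-1}(s-1)$, with coefficients independent of $s$. Since

$$(1-q^{-s})\,\phi_b(s-1)=\phi_{b+1}(s),$$

$Q_s$ is a nonnegative combination of $\phi_1(s),\dots,\phi_l(s)$ for $s\ge1$. The same formula holds at $s=0$, where both sides vanish. ∎

### D. Proofs of Theorem 2 and Corollary 1

Sufficiency of (2) follows from Lemmas 1 and 3, because $\sum_s\delta_s\phi_0(s)=0$.

For necessity, fix $X$ and a subspace $K\subseteq X$ of dimension $l-b$. Let $\mathcal B$ consist of the $(l-1)$-subspaces of $X$ that contain $K$. Since $r=l-1$, Lemma 2 applies. A subspace $Y\subseteq X$ lies in no member of $\mathcal B$ exactly when $Y+K=X$.

By symmetry, the fraction $\psi(s)$ of such $Y$ can be computed with $Y$ fixed and $K$ uniform. A uniform linear map $X\to\mathbb F_q^b$ is onto with probability $\phi_b(l)$, and given this event its kernel is a uniform $K$. Its restriction to $Y$ is onto with probability $\phi_b(s)$. Thus $\psi(s)=\phi_b(s)/\phi_b(l)$, and Lemma 2 gives (2).

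For the corollary, expand $I_s(\mu)=\sum_b\pi_b(\mu)\phi_b(s)$. Each $\pi_b(\mu)$ is a fixed linear combination of $I_0(\mu),\dots,I_l(\mu)$, and $\pi_0(\mu)=I_0(\mu)=0$. The second derivative of $\pi_b$ in direction $f$ is minus the $b$-th coordinate of $Q_s(f,\mu)$. By Lemma 3, $\pi_b$ is concave.

Let $\mu_{\mathsf U}$ be the conditional distribution of $\mathsf X$ given $\mathsf U$. Then

$$I(\mathsf U;\mathsf Z_s)=I_s(\mu)-\mathbb E\,I_s(\mu_{\mathsf U})=\sum_{b\ge1}\bigl(\pi_b(\mu)-\mathbb E\,\pi_b(\mu_{\mathsf U})\bigr)\phi_b(s),$$

and the coefficients are nonnegative by Jensen's inequality.

For the last assertion, let $\mathsf X$ be the row space of $(\mathbf I_l\mid\mathsf v)$. The matrix $(\mathsf A_s\mid\mathsf A_s\mathsf v)$ is a uniformly random ordered basis of a uniformly random $s$-subspace of $\mathsf X$. It therefore carries the same information about $\mathsf U$ as $\mathsf Z_s$. ∎

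### E. Proof of Theorem 3

Below, $T$ always denotes a $t$-subspace and $Y$ an $r$-subspace. We use the identity $\binom lr_q\binom rt_q=N\binom lt_q$.

Suppose that an $S_q(t,r,l)$ exists, and place a copy $\mathcal B$ in an input $X$. It has $\binom lr_q/N$ members. In Lemma 2 we have $\psi(0)=\psi(t)=0$, $\psi(r)=1-1/N$ and $\psi(l)=1$. Hence

$$(N+1)\sum_s\delta_s\psi(s)=(N-1-\eta)-(N-1)=-\eta<0,$$

so $\boldsymbol\epsilon^{(1)}\not\succeq\boldsymbol\epsilon^{(2)}$.

Now suppose that no $S_q(t,r,l)$ exists. Fix $f$ and $\mu$ with $\hat f(0)=0$, so that $Q_0=0$. By Lemma 1 it suffices to prove

$$\eta\,Q_l\le(N-1)Q_l-NQ_r+2Q_t .\tag{5}$$

*Step 1: the right side of (5) controls a sum of nonnegative local terms.* For a subspace $W$ of dimension at most $l$, put $g(W)=\hat f(W)/\hat\mu(W)$ and

$$V(W)=\frac1{2\hat\mu(W)}\sum_{X,X'\supseteq W}\mu(X)\mu(X')\bigl(g(X)-g(X')\bigr)^2 .$$

Expanding the square gives $V(W)=\sum_{X\supseteq W}\mu(X)g(X)^2-\hat f(W)^2/\hat\mu(W)$. Therefore

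$$\sum_{\dim W=s}V(W)=\binom ls_q(Q_l-Q_s).\tag{6}$$

For $T\subseteq X\cap X'$, define

$$w(X,X',T)=\sum_{T\subseteq Y\subseteq X\cap X'}\frac1{\hat\mu(Y)}-\frac1{\hat\mu(T)} .$$

The sum has at least one term, because $\dim(X\cap X')\ge r$. Since $\hat\mu(Y)\le\hat\mu(T)$, we get $w\ge0$. If $\dim(X\cap X')>r$, the sum has at least two terms, and so $w\ge1/\hat\mu(T)$.

For $T\subseteq X$, put

$$e(X,T)=\sum_{X'\supseteq T}\mu(X')\bigl(g(X)-g(X')\bigr)^2\,w(X,X',T),$$

$$\rho(X)^2=\sum_{T\subseteq X}\bigl(e(X,T)+g(T)^2\bigr),\qquad\rho(X)\ge0 .$$

By the definition of $V$ and by (6),

$$\frac12\sum_X\mu(X)\sum_{T\subseteq X}e(X,T)=\sum_T\Bigl(\sum_{Y\supseteq T}V(Y)-V(T)\Bigr)=\binom lt_q\bigl(N(Q_l-Q_r)-(Q_l-Q_t)\bigr).$$

Also $\sum_X\mu(X)\sum_{T\subseteq X}g(T)^2=\binom lt_qQ_t$, and $Q_t\ge0$. Together these give

$$\sum_X\mu(X)\rho(X)^2\le2\binom lt_q\bigl((N-1)Q_l-NQ_r+2Q_t\bigr).\tag{7}$$

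*Step 2: each input carries a partial Steiner system.* Fix $X$, and write $\rho=\rho(X)$ and $h(X')=g(X)-g(X')$. For $Y\subseteq X$ let

$$\mathfrak X_Y=\{X':X'\cap X=Y\},\qquad\nu_Y=\sum_{X'\in\mathfrak X_Y}\mu(X'),\qquad\beta_Y=\frac1{\hat\mu(Y)}\Bigl|\sum_{X'\in\mathfrak X_Y}\mu(X')h(X')\Bigr| .$$

Note that $0<\nu_Y\le\hat\mu(Y)$. Call $Y$ *heavy* if $\beta_Y>\sqrt2\rho$. We claim that no $T$ lies in two heavy subspaces.

Let $Y\ne Y'$ be subspaces of $X$ containing $T$, labeled so that $\nu_Y\le\nu_{Y'}$. The members of $\mathfrak X_{Y'}$ contain $T$ but not $Y$, so $\hat\mu(T)\ge\hat\mu(Y)+\nu_Y$. For $X'\in\mathfrak X_Y$ it follows that

$$w(X,X',T)=\frac1{\hat\mu(Y)}-\frac1{\hat\mu(T)}\ge\frac{\nu_Y}{\hat\mu(Y)\,(\hat\mu(Y)+\nu_Y)}\ge\frac{\nu_Y}{2\hat\mu(Y)^2}.$$

By the Cauchy–Schwarz inequality,

$$\rho^2\ge e(X,T)\ge\frac{\nu_Y}{2\hat\mu(Y)^2}\sum_{X'\in\mathfrak X_Y}\mu(X')h(X')^2\ge\frac{\beta_Y^2}2 .$$

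So $Y$ is not heavy, which proves the claim.

*Step 3: an uncovered subspace bounds $g(X)$.* The heavy subspaces cannot form an $S_q(t,r,l)$. By Step 2, some $T\subseteq X$ lies in none of them. We have

$$g(X)-g(T)=\frac1{\hat\mu(T)}\sum_{X'\supseteq T}\mu(X')h(X').$$

The inputs with $\dim(X\cap X')=r$ fall into the $N$ classes $\mathfrak X_Y$ with $T\subseteq Y\subseteq X$. Each class contributes at most $\beta_Y\hat\mu(Y)/\hat\mu(T)\le\sqrt2\rho$ in absolute value.

The remaining inputs have $w\ge1/\hat\mu(T)$. By the Cauchy–Schwarz inequality, they contribute at most $e(X,T)^{1/2}\le\rho$ in total. Finally, $|g(T)|\le\rho$. Since $N\ge2$,

$$|g(X)|\le(2+\sqrt2N)\,\rho(X)\le3N\rho(X).$$

Thus $Q_l=\sum_X\mu(X)g(X)^2\le9N^2\sum_X\mu(X)\rho(X)^2$. Together with (7), this is (5). ∎

### F. Proof of Lemma 4

By the Körner–Marton outer bound [15], every achievable pair satisfies

$$R_2\le I(\mathsf U;\mathsf Y_2),\qquad R_1+R_2\le I(\mathsf U;\mathsf Y_2)+I(\mathsf X;\mathsf Y_1|\mathsf U)$$

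for some $(\mathsf U,\mathsf X)$. If $\lambda=C_1/C_2\ge1$ and $\Phi\le0$, then

$$R_1+\lambda R_2\le\lambda I(\mathsf U;\mathsf Y_2)+I(\mathsf X;\mathsf Y_1|\mathsf U)=\lambda I(\mathsf X;\mathsf Y_2)+C_1\,\mathbb E\,\Phi(\mu_{\mathsf U})\le C_1 .$$

Conversely, let $C_1>C_2$ and $\Phi(\mu)>0$, and put $J_i=\sum_s\epsilon^{(i)}_sI_s(\mu)$. With probability $\tau$, let $\mathsf U$ be a uniform element of $\mathrm{GL}_m(q)$ and draw $\mathsf X$ from the image of $\mu$ under $\mathsf U$. Otherwise, let $\mathsf X$ be uniform and $\mathsf U=\mathsf X$.

Then $\mathsf X$ is uniform, $I(\mathsf X;\mathsf Y_i|\mathsf U)=\tau J_i$, and $I(\mathsf U;\mathsf Y_i)=C_i-\tau J_i$. For small $\tau>0$ we have $I(\mathsf U;\mathsf Y_1)\ge I(\mathsf U;\mathsf Y_2)$. Superposition coding [16, Ch. 5] then achieves $(R_1,R_2)=(\tau J_1,\,C_2-\tau J_2)$, for which

$$\frac{R_1}{C_1}+\frac{R_2}{C_2}=1+\tau\Phi(\mu)>1.$$

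∎

### G. Proofs of Lemma 5 and Theorem 4

Corollary 1 with $\mathsf U=\mathsf X$ gives $I_1=\pi_1\phi_1(1)$ and $I_2\ge\pi_1\phi_1(2)$. This is the upper bound of Lemma 5. For the uniform distribution on the lines through a point, $I_2=\ln(q+1)$ and $I_1=\frac q{q+1}\ln(q+1)$, so the bound is attained.

For the lower bound, put $v=q^2+q+1$, and let $\mu$ minimize $G=I_1-\theta I_2$ on the simplex. For $X$ in the support of $\mu$, put

$$G_X=\theta\ln\mu(X)-\frac1{q+1}\sum_{P\subseteq X}\ln\hat\mu(P),$$

where $P$ runs over points. Then $G(\mu)=\sum_X\mu(X)G_X$, and $\partial G/\partial\mu(X)=G_X+\theta-1$. At a minimum these derivatives agree on the support, so $G_X=G(\mu)$ there.

Choose $X$ with $p=\mu(X)\ge1/v$. Every other line meets $X$ in exactly one point, so $\sum_{P\subseteq X}\hat\mu(P)=1+qp$. Jensen's inequality gives

$$G(\mu)=G_X\ge\theta\ln p-\ln\frac{1+qp}{q+1}.$$

The right side is a concave function of $\ln p$. It vanishes at $p=1$. It also vanishes at $p=1/v$, because $v+q=(q+1)^2$. Hence $G(\mu)\ge0$. The uniform distribution has $G=0$ by the definition of $\theta$, and Lemma 5 follows.

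The three rows of Theorem 4(i) are now (1), Theorem 2 and Lemma 5, respectively.

For (ii), substituting $C_i=\epsilon_1^{(i)}c_1+\epsilon_2^{(i)}c_2$ gives

$$C_1C_2\,\Phi(\mu)=c_2\,\Delta\,\bigl(I_1(\mu)-\theta I_2(\mu)\bigr).$$

By Lemma 5, the last factor is nonnegative and is positive for some $\mu$. So $\Phi\le0$ everywhere if and only if $\Delta\le0$.

Exchanging the receivers changes the signs of both $C_1-C_2$ and $\Delta$. We may therefore assume either that $C_1>C_2$, or that $C_1=C_2$ and $\Delta\le0$. Lemma 4 settles both cases. ∎

### H. Proof of Theorem 5

If the stated proportionality holds, then $\Phi=0$ and Lemma 4 applies. Conversely, let time sharing be optimal, so that $\Phi\le0$ by Lemma 4. Put

$$w_j=\sum_{s\ge j}\Bigl(\frac{\epsilon_s^{(1)}}{C_1}-\frac{\epsilon_s^{(2)}}{C_2}\Bigr),\qquad W_k=\sum_{j=1}^kw_j .$$

Then $\Phi=\sum_{j=1}^lw_j(I_j-I_{j-1})$. It suffices to show that $W_1=\dots=W_l=0$.

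First we test $\Phi$ on lifted rank-metric codes. Since $d\ge l$, for $1\le k\le l$ there is a linear code of $q^{dk}$ matrices of size $l\times d$ with minimum rank distance $l-k+1$ [17]. Let $\mathsf X$ be the row space of $(\mathbf I_l\mid\mathsf M)$, with $\mathsf M$ uniform on this code.

For a $k\times l$ matrix $A$ of rank $k$, the map $M\mapsto AM$ is injective on the code, and hence is a bijection onto $\mathbb F_q^{k\times d}$. It follows that $I_s=H(\mathsf A_s\mathsf M\mid\mathsf A_s)=\min(s,k)\,d\ln q$. Thus $W_k\le0$ for every $k$.

Next we test the uniform distribution on $\mathfrak X$, and the uniform distribution on the inputs inside a fixed hyperplane. Their increments $I_j-I_{j-1}$ are $a(q^{j-1})$ and $b(q^{j-1})$, where

$$a(y)=\ln\frac{q^m-y}{q^l-y},\qquad b(y)=\ln\frac{q^{m-1}-y}{q^l-y}.$$

The first distribution has $\Phi=0$ and the second has $\Phi\le0$. Put $n=(q^d-1)/(q-1)$, which is at least $3$ because $d\ge2$. Put also $\kappa=n/(n-1)$ and $u_j=a(q^{j-1})-\kappa\,b(q^{j-1})$. Then $\sum_jw_ju_j\ge0$.

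For $0<y<q^l$ we have $b'(y)>0$ and

$$\frac{a'(y)}{b'(y)}=\kappa\,\frac{q^m-qy}{q^m-y}<\kappa,$$

so $u_1>\dots>u_l$. Moreover, since $q^{n-1}\ge n$,

$$u_l=\ln(qn+1)-\kappa\ln n>\ln q-\frac{\ln n}{n-1}\ge0 .$$

With $u_{l+1}=0$, summation by parts gives

$$0\le\sum_{j=1}^lw_ju_j=\sum_{k=1}^lW_k\,(u_k-u_{k+1}).$$

Each difference $u_k-u_{k+1}$ is positive and each $W_k$ is nonpositive. Hence all $W_k$ vanish. ∎

## References

[1] Y. Pang and T. Honold, "Towards the capacity region of multiplicative linear operator broadcast channels," arXiv:1012.5774, 2010.

[2] R. Kötter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] B. F. Uchôa-Filho and R. W. Nóbrega, "The capacity of random linear coding networks as subspace channels," arXiv:1001.1021, 2010.

[4] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

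[5] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[6] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[7] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] S. Beigi, "On the optimality of time division for broadcast channels," arXiv:1605.08874, 2016.

[10] M. Braun, T. Etzion, P. R. J. Östergård, A. Vardy, and A. Wassermann, "Existence of $q$-analogs of Steiner systems," *Forum Math. Pi*, vol. 4, 2016.

[11] S. Kurz, "Alpha-points of a putative binary $q$-analog of the Fano plane," arXiv:2611.30333, 2026.

[12] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 60, 2024.

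[13] P. Caputo, Z. Chen, Y. Gu, and Y. Polyanskiy, "Entropy contractions in Markov chains: Half-step, full-step and continuous-time," arXiv:2409.07689, 2024.

[14] J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbaganu, "Relative entropy under mappings by stochastic matrices," *Linear Algebra Appl.*, vol. 179, 1993.

[15] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[17] P. Delsarte, "Bilinear forms over a finite field, with applications to coding theory," *J. Combin. Theory Ser. A*, vol. 25, 1978.
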